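# A short proof of passivity and forbidden-region avoidance for an admittance controller started on its Remote Center of Motion constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surgical tool guided by hand must pivot about its entry port and keep clear of sensitive tissue. Kastritsi and Doulgeri designed an admittance model for this task, and this note gives a shorter, self-contained proof of their main theorem. Away from kinematic singularities, one use of the product rule gives decoupling and exponential decay of the remote center of motion (RCM) error. If this error and its rate are initially zero, as in the original proof, a single power balance gives passivity and avoidance of the forbidden region. For a robot of bounded reach, the human force only has to be integrable on bounded time intervals. The same proof serves the tip and any compact rigid tool. An example shows that the initial condition cannot be dropped.

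**Keywords:** admittance control, remote center of motion, passivity, barrier potentials

## 1. Introduction

In hands-on minimally invasive surgery, a surgeon pushes on a long instrument held by a robot. The robot should yield to the push while keeping the shaft on the incision point and the instrument away from vessels. Kastritsi and Doulgeri [1] meet these requirements with one target admittance model. Their Theorem 1 states that the constrained and free dynamics decouple, the RCM error decays exponentially, the system is strictly output passive, and the forbidden region is never violated. The subject of this note is the proof of that theorem.

### 1.1. Related Works

Repulsive potentials for obstacle avoidance go back to Khatib [2]. The point-cloud barrier used in [1] comes from [3], and the RCM formulation from [4]. The splitting of joint velocities follows Park, Chung and Youm [5], and the stable linear equation imposed on the constraint error is Baumgarte's stabilization [6]. Other controllers address related tasks through energy-based barrier functions [7], virtual mechanisms [8] or projected dynamics [9].

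The closest work is [1], which contains the only earlier proof of the theorem that I know. It differentiates the constrained and free velocities separately and substitutes the model into each. It then differentiates a storage function on the invariant set where the RCM error and its rate vanish. Safety follows by completing a square with the square root of the damping matrix and its inverse, assuming a bounded human force of finite energy. A capsule-shaped tool needs a second Lyapunov calculation, with a formula for the nearest point, the derivative of that formula, and three cases.

### 1.2. Contributions

The model, the velocity coordinates and the storage function below are those of [1], and the proof remains an energy argument. It is simplified in three places.

1. The derivative terms of the model together form the derivative of one product. Both decoupled equations can therefore be read off at once.
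2. Safety follows from passivity and the Cauchy–Schwarz inequality, through a classical estimate on the square root of the energy (see the appendix of [10]). This removes the completion of squares, along with the boundedness and finite-energy hypotheses on the force.
3. The repulsive field enters through one identity. Freezing the nearest point, as in the envelope arguments of Danskin [11] and Gilbert and Johnson [12], proves it for any compact tool. This removes the second Lyapunov calculation and its cases.

Passivity and safety are proved for motions that start with zero RCM error and zero error rate. The printed statement in [1] omits this condition, but its proof works under it. Without it, both conclusions can fail.

Section 2 fixes the assumptions and Section 3 recalls the constraint and the potential. Section 4 contains the theorem, its proof and the extension to the whole tool. Section 5 gives the counterexample, and Section 6 concludes.

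## 2. Problem Description

Consider a robot with smooth kinematics, bounded reach and joint vector $q\in\mathbb R^n$, $n\ge6$. Its tool tip has position $p_t$, orientation $R_t$ and angular velocity $\omega$, with
$$\begin{bmatrix}\dot p_t\\ \omega\end{bmatrix}=J(q)\dot q .$$
As in [1], the robot follows its joint reference exactly and stays in configurations where $J$ has rank 6. The human wrench, referred to the tip, is $F_{th}(t)\in\mathbb R^6$. It is assumed integrable on bounded time intervals.

A *motion* is a solution of the model (6) below on an interval $[t_0,t_1)$, $t_1\le\infty$, with $\dot q$ locally absolutely continuous. Differential relations hold almost everywhere.

The model is defined only outside the forbidden region. To prove that the region is never violated, one must therefore also exclude contact in the limit $t\to t_1<\infty$. This is done by bounding the clearance away from zero on every bounded subset of $[t_0,t_1)$.

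## 3. Background

### 3.1. The RCM constraint

Write $R_t=[B\ \ n_t]$, where $n_t$ is the tool axis, so that $B^Tn_t=0$. Let $p_c$ be the entry port, let $r=p_t-p_c$, and let $\hat r$ be the matrix of $y\mapsto r\times y$. The RCM error is $x_c=B^Tr\in\mathbb R^2$. Since $\dot B=\hat\omega B$,
$$\dot x_c=B^T(\dot p_t-\omega\times r)=A\dot q,\qquad A=B^T[\,I\ \ \hat r\,]J. \tag{1}$$
The matrix $A$ has rank 2, because each factor has full row rank.

### 3.2. The repulsive potential

The forbidden region $\mathcal O_c$ is a finite union of closed balls with centers $p_i$ and radius $d_c>0$. The clearance from ball $i$ is $s_i=\|p_t-p_i\|-d_c$. For constants $k_i,d_0>0$, set
$$V_i(s)=\frac{k_i}{2}\ln^2\frac1{1-(1-s/d_0)^2}\quad(0<s\le d_0),\qquad V_i(s)=0\quad(s>d_0). \tag{2}$$
Theorem 1 uses only that $V_i$ is nonnegative, continuously differentiable, and tends to infinity as $s\downarrow0$.

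The total potential and the repulsive wrench are
$$U=\sum_iV_i(s_i),\qquad F_r=\sum_i\begin{bmatrix}g_i\\0\end{bmatrix},\qquad g_i=-V_i'(s_i)\frac{p_t-p_i}{\|p_t-p_i\|}.$$
By the chain rule,
$$\dot U=-F_r^TJ\dot q. \tag{3}$$

## 4. The Admittance Control Scheme and Its Analysis

### 4.1. Null space of the RCM constraint

Let the rows of $G(q)$ be a smooth basis of $\ker J$, with no rows if $n=6$. Following [1], put
$$Z_x=\begin{bmatrix}n_t^T&0\\ \hat r&I\end{bmatrix},\qquad Z=\begin{bmatrix}Z_x(JJ^T)^{-1}J\\ G\end{bmatrix},\qquad\text{so that}\quad JZ^T=[\,Z_x^T\ \ 0\,]. \tag{4}$$
Both $Z_x$ and $G$ have full row rank, so the last identity shows that $Z$ does too. Moreover $AZ^T=0$, because $[\,I\ \ \hat r\,]Z_x^T=[\,n_t\ \ 0\,]$ and $B^Tn_t=0$.

For a symmetric positive definite weight $W$, define
$$A^\dagger=W^{-1}A^T(AW^{-1}A^T)^{-1},\qquad Z^{\dagger T}=(ZWZ^T)^{-1}ZW,$$
$$S=[\,A^\dagger\ \ Z^T\,],\qquad T=\begin{bmatrix}A\\ Z^{\dagger T}\end{bmatrix}.$$
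The diagonal blocks of $TS$ are identities. Its off-diagonal blocks contain the factor $AZ^T$ or its transpose, and so vanish. With the free velocity $w=Z^{\dagger T}\dot q$, denoted $\dot x_f$ in [1], this gives
$$T=S^{-1},\qquad T\dot q=\begin{bmatrix}\dot x_c\\ w\end{bmatrix},\qquad TZ^T=\begin{bmatrix}0\\ I\end{bmatrix}. \tag{5}$$

### 4.2. Target admittance model

The model of [1] is
$$\ddot q+S\begin{bmatrix}\dot A\dot q+2\alpha\dot x_c+\beta^2x_c\\[2pt] \big(\tfrac{d}{dt}Z^{\dagger T}\big)\dot q+D_fw\end{bmatrix}=Z^TZJ^T(F_{th}+F_r). \tag{6}$$
Here $\alpha,\beta>0$, and $D_f$ is a bounded, possibly varying, diagonal matrix with entries at least $d>0$. The filtered human force and the storage function are
$$f=ZJ^TF_{th},\qquad E=\tfrac12\|w\|^2+U .$$
By (4) and the bounded reach, $\|f\|$ is at most a constant times $\|F_{th}\|$.

**Theorem 1** (Kastritsi and Doulgeri [1], with a weaker hypothesis on the force). *Under the assumptions of Section 2, every motion with $p_t(t_0)\notin\mathcal O_c$ has the following properties.*

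1. *The constrained and free dynamics decouple:*
$$\ddot x_c+2\alpha\dot x_c+\beta^2x_c=0,\qquad \dot w+D_fw=f+ZJ^TF_r. \tag{7}$$
2. *The errors $x_c$ and $\dot x_c$ decay exponentially.*

*If the motion starts on the RCM constraint, that is,*
$$x_c(t_0)=\dot x_c(t_0)=0, \tag{8}$$
*then also:*

3. *The system is strictly output passive from $f$ to $w$, with $\dot E\le w^Tf-d\|w\|^2$.*
4. *The forbidden region is never violated: the clearances $s_i$ have a positive lower bound on every bounded subset of $[t_0,t_1)$.*

Condition (8) holds, for instance, when the tool starts at rest with its axis through the port.

**Proof.** Multiply (6) by $T$ and use (5). The terms $T\ddot q+\dot T\dot q$ combine by the product rule, leaving
$$\frac d{dt}\begin{bmatrix}\dot x_c\\ w\end{bmatrix}+\begin{bmatrix}2\alpha\dot x_c+\beta^2x_c\\ D_fw\end{bmatrix}=\begin{bmatrix}0\\ f+ZJ^TF_r\end{bmatrix}.$$
This is statement 1. The roots of $\lambda^2+2\alpha\lambda+\beta^2$ have negative real part, which gives statement 2.

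Under (8), the first row forces $x_c\equiv0$, so $\dot q=Z^Tw$ by (5). Then (3) and the second row give statement 3:
$$\dot E=w^T(\dot w-ZJ^TF_r)=w^Tf-w^TD_fw. \tag{9}$$
Since $\|w\|^2\le2E$, it follows that
$$\frac d{dt}\sqrt{1+2E}\ \le\ \frac{\|w\|\,\|f\|}{\sqrt{1+2E}}\ \le\ \|f\|. \tag{10}$$
Hence $E$ is bounded on bounded time intervals. As $V_i(s_i)\le E$ and $V_i(s)\to\infty$ for $s\downarrow0$, statement 4 follows. ∎

**Remark 1** (uniform clearance). For forces of finite energy, the proof in [1] yields one lower bound valid for all time. This also follows from (9). Indeed, $\dot E\le\|w\|\|f\|-d\|w\|^2\le\|f\|^2/(4d)$, so $E$ is bounded for all time when $F_{th}$ is square integrable. A bound on $E$ can be turned into an explicit clearance: inserting $1-(1-s/d_0)^2\le2s/d_0$ in (2) gives
$$s_i\ge\frac{d_0}{2}\exp\!\big(-\sqrt{2E/k_i}\,\big).$$

### 4.3. Extension to the whole tool

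Let $K\subset\mathbb R^3$ be a nonempty compact set, and let the tool consist of the points within distance $a\ge0$ of $p_t+R_tK$. The capsule of [1] is the case in which $K$ is a segment. Let $p_i^*$ be any point of $p_t+R_tK$ nearest to $p_i$, and let $e_i$ be the unit vector from $p_i$ to $p_i^*$. Redefine
$$s_i=\|p_i^*-p_i\|-d_c-a,\qquad g_i=-V_i'(s_i)e_i,\qquad F_r=\sum_i\begin{bmatrix}g_i\\ (p_i^*-p_t)\times g_i\end{bmatrix}.$$

**Corollary 1.** *With these definitions, statements 1 and 2 hold for every motion in which the tool starts clear of $\mathcal O_c$. Statements 3 and 4 hold if (8) does.*

**Proof.** The proof of Theorem 1 used the form of $F_r$ only through (3), so it suffices to verify that identity.

On compact time intervals, $s_i$ is a minimum of uniformly Lipschitz functions. Hence $s_i$ and $U$ are locally Lipschitz. Fix a time $t$ at which every $s_i$ is differentiable, and let $c(\tau)$ be the path of the material point of the tool that is at $p_i^*$ at time $t$. The function
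$$\tau\mapsto\|c(\tau)-p_i\|-d_c-a-s_i(\tau)$$
is nonnegative and vanishes at $t$, so its derivative vanishes there. Thus
$$\dot s_i=e_i^T\big(\dot p_t+\omega\times(p_i^*-p_t)\big).$$
Multiplying by $V_i'(s_i)$ and summing over $i$ gives (3). ∎

For nonconvex $K$, the wrench $F_r$ may be discontinuous. The corollary then applies to every solution but does not assert that one exists.

### 4.4. Variable damping

Each damping gain in [1] is a positive constant plus two bounded nonnegative terms. Theorem 1 covers these gains, with $d$ the smallest of the constants. The proof of statement 4 uses only $w^TD_fw\ge0$, so that statement holds even without damping.

## 5. A Counterexample off the RCM Constraint

This section is not needed for the proof. It shows that (8) cannot be omitted from statement 3 or from statement 4.

Take a Cartesian robot with a wrist centered at the tip, so that $p_t=(q_1,q_2,q_3)$ and $R_t=R_x(q_4)R_y(q_5)R_z(q_6)$. At zero wrist angles, $R_t=I$ and $J=I$. Let $p_c=0$, $W=I$, $D_f=I$ and $\alpha=\beta=d_c=d_0=k_1=1$, with a single cloud point $p_1=(3,0,0)$. Consider the paths
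$$q=(\rho,0,\ell,0,0,0),\qquad \rho(t)=6(1+t)e^{-t},$$
where $\ell(t)$ is smooth and vanishes near $t=0$. They all start at rest with $p_t=(6,0,0)\notin\mathcal O_c$. Their RCM error $x_c=(\rho,0)$ solves the first equation of (7). Along them,
$$A=\begin{bmatrix}1&0&0&0&-\ell&0\\0&1&0&\ell&0&-\rho\end{bmatrix},\qquad A^\dagger\dot x_c=\frac{\dot\rho}{1+\ell^2}\,(1,0,0,0,-\ell,0)^T. \tag{11}$$
Since $T$ is invertible, (7) is equivalent to (6). Such a path is therefore a motion as long as it avoids the ball and solves the second equation of (7).

### 5.1. Loss of safety

Let $\ell\equiv0$ and $F_{th}=0$. By (11), $\dot q=A^\dagger\dot x_c$, so $w=0$. The force $g_1$ is parallel to $r$ and orthogonal to $n_t$, so
$$ZJ^TF_r=\begin{bmatrix}n_t^Tg_1\\ r\times g_1\end{bmatrix}=0 .$$
The path is thus a motion. It reaches the forbidden ball at the finite time when $\rho=4$.

### 5.2. Loss of passivity

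The matrix $ZJ^T=Z_x$ is onto. Hence every path above that avoids the ball is a motion for a suitable continuous human wrench. Now $\dot q=Z^Tw+A^\dagger\dot x_c$, so the balance (9) gains the term $-F_r^TJA^\dagger\dot x_c$. By (11), it becomes
$$w^Tf=\dot E+\|w\|^2+|V_1'(s_1)|\,\frac{(\rho-3)\,\dot\rho}{(1+s_1)(1+\ell^2)}. \tag{12}$$

Define $t_*>0$ by $\rho(t_*)=3$. Take a closed interval $\mathcal I\subset(0,t_*)$ of positive length on which $3<\rho<4$. Choose a smooth $\ell_0$, vanishing near $0$, such that $(\rho-3)^2+\ell_0^2\ge1$ on $[0,t_*]$, with equality exactly on $\mathcal I$. Geometrically, this path rises over the ball and grazes it during $\mathcal I$.

For $0<\varepsilon\le1$, the path with $\ell=(1+\varepsilon)\ell_0$ avoids the ball and has $s_1\le\varepsilon$ on $\mathcal I$. As $\varepsilon\to0$, both $\sup\|w\|$ and $E(t_*)$ stay bounded. The last term of (12) is nonpositive on $[0,t_*]$. It tends to $-\infty$ uniformly on $\mathcal I$, because $|V_1'(s)|\to\infty$ as $s\downarrow0$. Therefore
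$$\int_0^{t_*}w^Tf\,dt\to-\infty .$$
Any nonnegative storage function would bound this integral below by minus its value at the common initial state. So none exists. In the terminology of Willems [13], the available storage is infinite.

**Remark 2.** Assuming only $x_c(t_0)=0$ is not enough either. Since $\rho(-1)=0$, one may start at $t_0=-1$. With $\ell\equiv0$, the tip then hits the ball at $\rho=2$. Alternatively, a fixed detour over the ball during $[-1,0]$ reaches the initial state of Section 5.2 with a finite supply of energy.

## 6. Conclusions

Away from singularities, the decoupling and RCM convergence of the Kastritsi–Doulgeri model follow from the product rule. For motions starting on the RCM constraint, one power balance gives passivity and, for bounded reach and locally integrable forces, avoidance of the forbidden region by any compact rigid tool. The starting condition cannot be dropped. These results concern the continuous-time target model and do not address sampling or tracking errors.
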